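# The best gain margin of integral control against unmatched disturbances for revolute mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how the gain margin of an integral controller is limited by the growth of its force in the momentum. We consider fully actuated mechanical systems with analytic periodic inertia, and global exponential estimates with a linear gain from time-varying unmatched disturbances. We prove that such an estimate is attainable by dynamic state feedback with a subquadratic net force if and only if the inertia is constant. For every other inertia, any positive quadratic coefficient $\ell$ suffices. The best margin tends to zero with $\ell$ exactly when an explicit chain of subspaces does not reach zero. Under a nondegeneracy condition, which planar arms with two or three uniform links satisfy, the best margin is of order $\min\{\ell,1\}$. A passivity-based integral controller attains this order at any prescribed rate of convergence.

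**Index Terms—** gain margin, input-to-state stability, passivity-based control, port-Hamiltonian systems

## I. Introduction

Integral action is the usual way to make an energy-based controller reject disturbances. For port-Hamiltonian (pH) systems, it can be added through a change of coordinates [2], [3] or without one [4]. In a mechanical system, a matched disturbance enters the momentum equation and an unmatched one enters the position equation. In [5], input-to-state stability (ISS) with respect to both is obtained for non-constant inertia by adding nonlinear damping.

Chan-Zheng, Muñoz-Arias, and Scherpen [1] propose a passivity-based integral controller (PBIC) that keeps the gyroscopic forces and injects only linear damping. Under a matrix inequality on the gains, they derive tuning rules for the rate of convergence, the overshoot, and a gain margin against unmatched disturbances. A related margin for controllers without integral action appears in [6]. These are sufficient conditions, and they leave open whether nonlinear damping can be avoided and how much is needed. The negative results known to us concern fixed control structures. In [7], a passivity-based controller for a manipulator fails to be ISS because of a nonlinear resonance. In [8], a manipulator is constructed that no scalar-gain PID controller regulates globally.

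Here we bound the gain margin over all locally Lipschitz dynamic state feedbacks, for fully actuated systems with analytic periodic inertia. The margin is that of a global exponential estimate with time-varying unmatched disturbances. We contribute the following.

- (i) An impossibility result: unless the inertia is constant, a positive margin requires a net force of at least quadratic growth in the momentum, whatever its growth in the position.
- (ii) A classification of inertia matrices by the behavior of the best margin as the quadratic coefficient $\ell$ tends to zero. For nondegenerate inertia, a PBIC and a matching limit show that the best margin is of order $\min\{\ell,1\}$.
- (iii) A limit for the controller of [1]: for nondegenerate inertia and bounded natural damping, any ISS gain grows at least quadratically, for every tuning.

The mechanism is related to Fermi acceleration in geodesic flows [9], [10], but here it must overcome an arbitrary feedback. We use the classical link between recurrence and controllability [11]. Translation controls on tori are also studied in [12].

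Section II states the problem, Section III constructs the controllers, and Section IV proves the limits. Section V treats robotic arms, and Section VI concludes.

**Notation**: $\|\cdot\|$ is the Euclidean norm, $\mathbb T^n:=\mathbb R^n/2\pi\mathbb Z^n$, $s_+:=\max\{s,0\}$, and $\partial_i:=\partial/\partial q_i$. The canonical basis vectors are $e_i$, the imaginary unit is $\mathrm i$, and $D^+$ is the upper right derivative.

**Caveat**: positions are regulated in $\mathbb R^n$, and controllers need not be periodic. The torus is used only for the auxiliary system of Section IV.

## II. Preliminaries and problem formulation

### A. The class of systems and controllers

As in [1], consider the pH system

$$\dot q=\nabla_pH+d_u,\qquad \dot p=-\nabla_qH-D(q,p)\nabla_pH+G(q)u+d_m, \tag{1}$$

where $q,p,u\in\mathbb R^n$, $G$ is invertible, $H=T(q,p)+V(q)$, and $T=\frac12p^\top M^{-1}(q)p$. Throughout, $M\succ0$ is real analytic and $2\pi$-periodic in each $q_i$, as it is for any rigid serial arm with revolute joints. The desired configuration is translated to $q=0$. Define

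$$A:=M^{-1},\qquad Y(q,p):=\nabla_qT(q,p),\qquad \nu:=\sqrt{2T},$$

and fix $a,b,\kappa>0$ such that $aI\preceq A\preceq bI$ and $\|Y\|\le\kappa\nu^2$.

A *controller* has a state $z$ of any finite dimension and applies an input $u(q,p,z,d_u)$. The argument $d_u$ allows it to measure $\dot q$. With the *net force* $F:=Gu-\nabla V-DAp$, the closed loop is

$$\dot q=Ap+d_u,\qquad \dot p=-Y+F(q,p,z,d_u)+d_m,\qquad \dot z=f(q,p,z,d_u). \tag{2}$$

We assume that $F$ and $f$ are locally Lipschitz.

### B. Stability and growth properties

**Definition 1 (Gain margin).** A controller has *gain margin* $g>0$, with overshoot $C$ and rate $\mu>0$, if the following holds. For each constant $d_m$ there is $z_\star$ such that $x:=col(q,p,z-z_\star)$ satisfies

$$\|x(t)\|\le Ce^{-\mu t}\|x(0)\|+\frac1g\sup_{[0,t]}\|d_u\|\qquad\forall t\ge0, \tag{3}$$

for all initial states and all piecewise continuous $d_u$. $\square$

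The tuning rules of [1] concern an estimate of this type, up to a linear change of coordinates and a constant factor in $g$. General ISS [13] replaces the right-hand side of (3) by $\beta(\|x(0)\|,t)+\gamma(\sup\|d_u\|)$, with $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K$.

**Definition 2 (Quadratic coefficient).** The quadratic coefficient of a controller is

$$\ell_F:=\sup_{B>0}\ \limsup_{\|p\|\to\infty}\ \sup\left\{\frac{\|F(q,p,z,d_u)\|}{\|p\|^2}:\ \|q\|\le B,\ \ \|z\|,\|d_u\|\le B\|p\|\right\}.$$

The net force is *subquadratic* if $\ell_F=0$. $\square$

For example, $\ell_F=0$ whenever $F$ is affine in $(p,z,d_u)$ for each $q$. Natural friction is part of $F$, so it counts toward $\ell_F$.

### C. Two properties of the inertia

Define

$$\mathcal V_0:=\mathbb R^n,\qquad \mathcal V_{j+1}:=\operatorname{span}\{Y(q,p):\ q\in\mathbb R^n,\ p\in\mathcal V_j\}.$$

By induction, $\mathcal V_{j+1}\subset\mathcal V_j$, so the chain is stationary at $\mathcal V_\infty:=\mathcal V_n$. The inertia is constant if and only if $\mathcal V_1=\{0\}$.

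**Definition 3.** The inertia is *solvable* if $\mathcal V_\infty=\{0\}$. It is *nondegenerate* if it is not constant and no free motion $\dot q=Ap$, $\dot p=-Y$ with $p(0)\in\mathcal V_1\setminus\{0\}$ has constant momentum. $\square$

**Lemma 1.** For every $\alpha>0$ there is a seminorm $N$ with kernel $\mathcal V_\infty$ such that $N(Y(q,p))\le\alpha\|p\|N(p)$ for all $q,p$.

*Proof.* Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j^\perp$. Then $\Pi_{j+1}Y(q,p-\Pi_jp)=0$. Since $Y$ is quadratic in $p$ with bounded coefficients, there is $c>0$ such that

$$\|\Pi_{j+1}Y(q,p)\|\le c\|p\|\,\|\Pi_jp\|.$$

As $\Pi_0=0$, the seminorm $N(p):=\sum_{j=1}^n(\alpha/c)^j\|\Pi_jp\|$ has the required properties. ∎

### D. Problem formulation

Let $g^\star(\ell)$ be the supremum of the gain margins of all controllers with $\ell_F\le\ell$, and let it be zero if none has a margin. Determine how $g^\star$ depends on $\ell$ and on the inertia.

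## III. Integral controllers with a prescribed quadratic coefficient

Let $v:=Ap$. Following [1], [14], introduce the matrix $E(q,p)$ with entries

$$E_{ij}:=\frac12\sum_k(\partial_jM_{ik}-\partial_iM_{jk}-\partial_kM_{ij})v_k.$$

It is linear in $p$. For any $\bar p$ and $\bar y:=A\bar p$, we have $Y_i(q,\bar p)=-\frac12\bar y^\top(\partial_iM)\bar y$, and therefore

$$EAp=Y(q,p),\qquad \bar y^\top E\bar y=v^\top Y(q,\bar p). \tag{4}$$

**Theorem 1.** Let $k_p\ge1$ and $\ell>0$. Define $\mu:=ak_p$, $\tilde q:=k_pq$, $\bar p:=p+\tilde q$, and $r:=\|col(\bar p,\tilde q)\|$. Consider $u=G^{-1}(\nabla V+DAp+F)$ with

$$F=\Phi-k_pAp-2\mu(p-z),\qquad \dot z=\Phi-k_pAp-Y(q,p). \tag{5}$$

Each of the following choices has $\ell_F=\ell$ and rate $\mu$.

i) For any inertia, $\Phi=-EA\tilde q-\mu\tilde q-(\mu+\ell r)\bar p$ gives the gain margin

$$g=\sqrt{\frac a{5b}}\ \min\left\{\frac\ell\kappa,\ \frac a{\sqrt2}\right\}. \tag{6}$$

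ii) For solvable inertia, $\Phi=Y(q,p)-Y(q,\bar p)-(k_d+\ell\|\bar p\|)\bar p$ gives the gain margin $a/7$ when $k_d$ is large enough. For constant inertia, $\ell=0$ is also allowed.

*Proof.* Apart from the term containing $\ell$, both forces are affine in $(p,z)$, so $\ell_F=\ell$. Let $z_\star:=-d_m/(2\mu)$ and $\bar z:=z-z_\star-p$. The closed loop becomes

$$\dot{\tilde q}=k_p(\bar y-A\tilde q+d_u),\qquad \dot{\bar p}=-Y(q,p)+\Phi+k_pd_u+2\mu\bar z,\qquad \dot{\bar z}=-2\mu\bar z. \tag{7}$$

The new coordinates are linear in $x$, and $\|x\|\le\sqrt5\,r+\|\bar z\|$. Let $\delta$ be the supremum of $\|d_u\|$ on the time interval considered.

To prove i), let $W^2:=2T(q,\bar p)+a\|\tilde q\|^2$, so that $\sqrt a\,r\le W\le\sqrt b\,r$. By (4), the gyroscopic terms cancel in the derivative of $W^2$, leaving

$$W\dot W\le-\mu W^2+2T(q,\bar p)(\kappa\delta-\ell r)+k_pd_u^\top(\bar y+a\tilde q)+2\mu\bar y^\top\bar z.$$

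Here $\|\bar y\|\le\sqrt b\,W$ and $\|\bar y+a\tilde q\|\le\sqrt{2b}\,W$. Put $\gamma_0:=\sqrt b\max\{\kappa/\ell,\sqrt2/a\}$. Whenever $W>\gamma_0\delta$, we have $\ell r\ge\kappa\delta$, and hence

$$\dot W\le-\mu(W-\gamma_0\delta)+2\mu\sqrt b\,\|\bar z(0)\|e^{-2\mu t}.$$

Integrating the resulting inequality for $(W-\gamma_0\delta)_+$ gives

$$W(t)\le\big(W(0)+2\sqrt b\,\|\bar z(0)\|\big)e^{-\mu t}+\gamma_0\delta.$$

Thus solutions exist for all $t\geq 0$, and (3) holds with $1/g=\sqrt{5/a}\,\gamma_0$, which is (6).

To prove ii), take $N$ from Lemma 1 with $\alpha=\ell$. It is a norm because the inertia is solvable. For constant inertia we have $Y=0$, and we take $N=\|\cdot\|$. From (7),

$$D^+N(\bar p)\le-k_dN(\bar p)+N(k_pd_u+2\mu\bar z).$$

For large $k_d\ge3\mu$, this yields $\|\bar p(t)\|\le C_1e^{-2\mu t}\|x(0)\|+\delta/b$ with a constant $C_1$. Moreover,

$$D^+\|\tilde q\|\le-\mu\|\tilde q\|+k_p(b\|\bar p\|+\delta).$$

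Therefore $r(t)\le C_2e^{-\mu t}\|x(0)\|+3\delta/a$ with a constant $C_2$. Since $3\sqrt5<7$, the margin $a/7$ follows. ∎

**Remark 1.** The ingredients of i) are known. The variable $\bar p$ comes from [1], [2], the use of the plant inertia in the storage function from [15], and nonlinear damping against $d_u$ from [5]. The integrator is a momentum observer [16]. What we need from their combination is the dependence of (6) on $\ell$ and its independence of the rate. $\square$

## IV. Limits on unmatched disturbance attenuation

The next theorem is our main result.

**Theorem 2.** The following statements hold for (2).

i) If the inertia is not constant, then for all $C,g>0$ there is $\ell_0=\ell_0(M,C,g)>0$ such that every controller with overshoot $C$ and gain margin $g$ has $\ell_F\ge\ell_0$. In particular, $g^\star(0)=0$.

ii) If the inertia is not solvable, then $g^\star(\ell)\to0$ as $\ell\to0$.

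iii) For every inertia, $g^\star(\ell)\le b$. If the inertia is nondegenerate, then also $g^\star(\ell)\le c_M\ell$, where $c_M$ depends only on $M$.

The proof uses the auxiliary system

$$\dot q=Ap+w,\qquad\dot p=-Y+\phi. \tag{8}$$

A *$\lambda$-solution* is a solution with measurable $\phi$ satisfying $\|\phi\|\le\lambda\|p\|^2$. For $R>0$, the scaling

$$(q,p,w,\phi)(t)\mapsto(q,Rp,Rw,R^2\phi)(Rt) \tag{9}$$

preserves $\lambda$-solutions.

Fix a $0$-solution on a compact time interval. By Gronwall's inequality, all $\lambda$-solutions with the same $w$ and nearby initial states stay uniformly close to it when $\lambda$ is small. A $0$-solution with $p(0)\ne0$ never reaches $p=0$.

For constant $w$ and $\phi=0$, (8) defines a flow $\varphi_t^w$ on $\mathbb T^n\times\mathbb R^n$. Its Hamiltonian $H_w:=T+w^\top p$ has compact sublevel sets. The flow is therefore complete, and it preserves volume. Let $\Sigma:=\{\nu=1\}\subset\mathbb T^n\times\mathbb R^n$.

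**Definition 4.** A *$(\lambda,\varepsilon)$-pump* is a nonempty set $S\subset\Sigma$, with constants $B,\theta>1$, that has the following property. For each $\xi\in S$ there is a piecewise continuous input on an interval $[0,t_\xi]$, with $t_\xi\le B$ and $\|w\|\le\varepsilon$, such that every $\lambda$-solution from $\xi$ satisfies

$$\|q(t)-q(0)\|\le B,\qquad 1/B\le\|p(t)\|\le B \tag{10}$$

as long as it is defined, with $q$ lifted to $\mathbb R^n$. At time $t_\xi$, it satisfies $\nu\ge\theta$ and $(q,p/\nu)\in S$. $\square$

**Lemma 2.** Let a controller have gain margin $g$ and $\ell_F<\lambda$. Take $d_m=0$ and $z(0)=z_\star$.

a) For each $B>1$ and all sufficiently large $R$, the $(q,p)$-part of a closed-loop solution is a $\lambda$-solution on every interval $[0,t]$ on which

$$\|q\|\le B,\qquad R/B\le\|p\|\le BR,\qquad\|d_u\|\le BR. \tag{11}$$

b) If a $(\lambda,\varepsilon)$-pump exists, then $g\le\sqrt b\,\varepsilon$.

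*Proof.* By (3) and (11), $\|z\|\le\|z_\star\|+CB(1+R)+BR/g$. Hence $\|z\|$ and $\|d_u\|$ are at most $B'\|p\|$, with $B'$ independent of $R\ge1$. Definition 2 gives a).

To prove b), fix an integer $J$ and a point $(q_0,p_0)\in S$, and start at $(q_0,Rp_0)$. Build $d_u$ in stages $j=0,\dots,J-1$. If stage $j$ starts with $\nu=\nu_j$, apply the input associated with $(q,p/\nu_j)$, scaled by $\nu_j$ as in (9).

As long as the solution is a $\lambda$-solution, (10) implies (11) with a constant $B_J$ independent of $R$. For large $R$, part a) shows that it remains a $\lambda$-solution as long as (11) holds with $2B_J$. By continuity, neither property fails during the $J$ stages.

Consequently, $\nu_J\ge\theta^JR$ and $\|d_u\|\le\varepsilon\nu_J$. At the final time, (3) gives

$$\frac{\nu_J}{\sqrt b}\le C\left(\|q_0\|+\frac R{\sqrt a}\right)+\frac{\varepsilon\nu_J}g.$$

Divide by $\nu_J$ and let $J\to\infty$, choosing $R\ge1$ large for each $J$. ∎

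*Proof of Theorem 2.* Write $T=\sum_{k\in\mathbb Z^n}Q_k(p)e^{\mathrm ik^\top q}$, where the $Q_k$ are complex quadratic forms.

**To prove i)**, let $\mathcal R\subset\mathbb T^n\times\mathbb R^n$ be the set reachable from $\{\|p\|<1\}$ by $0$-solutions with piecewise constant inputs $\|w\|\le1$. We first show that $\mathcal R$ is unbounded.

Suppose it is bounded. It is open, and for $t\geq0$ the set $\varphi^w_t(\mathcal R)$ is a subset of $\mathcal R$ with the same finite volume. Thus $\int_{\mathcal R}\psi\circ\varphi_t^w=\int_{\mathcal R}\psi$ for every $\psi\in C^1$. Differentiating at $t=0$ gives

$$\int_{\mathcal R}\big[(Ap+w)^\top\nabla_q\psi-Y^\top\nabla_p\psi\big]=0\qquad\text{for all }\|w\|\le1. \tag{12}$$

Varying $w$ shows that $\int_{\mathcal R}\nabla_q\psi=0$. Hence integrals over $\mathcal R$ are unchanged when the integrand is translated in $q$. Any continuous integrand may therefore be replaced by its average over $q$.

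Take $w=0$ and $\psi=e^{-\mathrm ik^\top q}h(p)$, with $h\in C^1$ real. The average of the integrand in (12) is $-\mathrm i\,k^\top\nabla_p(hQ_k)$. Since $M$ is not constant, $Q_k\ne0$ for some $k\ne0$. Let $Q$ be a nonzero real or imaginary part of $Q_k$, with its sign chosen so that $Q(k)\ge0$. Then

$$\int_{\mathcal R}k^\top\nabla_p(hQ)=0\qquad\text{for every real }h\in C^1. \tag{13}$$

Let $P:=k^\top\nabla Q$, a linear form with $k^\top\nabla P=2Q(k)$. There are two cases.

- If $P\equiv0$, choose $h=Q\,k^\top p$. The integrand in (13) is $\|k\|^2Q^2$.
- Otherwise, choose $h=Q_+^2P_+^2$. The integrand is $3Q_+^2P_+^3+4Q(k)Q_+^3P_+$. The cone $\{Q>0,\,P>0\}$ is nonempty, since it contains $p+sk$ when $P(p)>0$ and $s$ is large.

In both cases the integrand is nonnegative, and it is positive on a nonempty open cone of momenta. As $\mathcal R\supset\{\|p\|<1\}$, this contradicts (13).

There is thus a $0$-solution with $\|p(0)\|<1$, $\|w\|\le1$, and $\|p(t_1)\|>C+1/g+1$ for some $t_1$. Choose $\ell_0>0$ such that all $\ell_0$-solutions with the same initial state and input satisfy this last inequality and stay in a fixed compact subset of $\{p\ne0\}$.

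Suppose that $\ell_F<\ell_0$. Scale the initial state and input by a large $R$, and apply them to (2) with $d_m=0$ and $z(0)=z_\star$. By Lemma 2a) and the continuity argument in the proof of Lemma 2b), the result is an $\ell_0$-solution. Then (3) gives

$$R(C+1/g+1)<C(\|q(0)\|+R)+R/g,$$

which is false for large $R$.

**To prove ii)**, fix $\varepsilon>0$. By Lemma 2b), it suffices to construct a $(\lambda,\varepsilon)$-pump for some $\lambda>0$. Let $X:=\mathbb T^n\times\mathcal V_\infty$. This manifold is invariant under all the flows $\varphi_t^w$, since $Y(q,p)\in\mathcal V_\infty$ for $p\in\mathcal V_\infty$.

First, these flows preserve the volume of $X$. Let $L$ be the Jacobian of $Y$ with respect to $p$ at a point of $X$. The divergence on $X$ is $\operatorname{tr}L-\operatorname{tr}(L|_{\mathcal V_\infty})$. Differentiating $Y(q,p+s\zeta)$ in $s$, with $\zeta\in\mathcal V_j$, shows that $L\mathcal V_j\subset\mathcal V_{j+1}$. Hence $L$ is nilpotent on $\mathbb R^n/\mathcal V_\infty$, and the divergence vanishes.

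Next, we find a point where the Lie algebra has full rank. By uniqueness of Fourier coefficients,

$$\operatorname{span}\{Y(q,p):q\in\mathbb T^n\}=\operatorname{span}\{k:Q_k(p)\ne0\}.$$

Thus $\mathcal V_\infty$ has a basis of vectors $k$ whose forms $Q_k$ do not vanish identically on $\mathcal V_\infty$. Choose $p_0\in\mathcal V_\infty$ at which none of these forms vanishes, with $\nu(0,p_0)=1$. The values of $Y(\cdot,p_0)$ span $\mathcal V_\infty$. By analyticity, so do its derivatives at $q=0$, including the one of order zero.

Consider the vector fields $(Ap+w,-Y)$ on $X$, with $\|w\|\le\varepsilon$. Their Lie algebra contains every $\partial_i$, and hence all $q$-derivatives of $(Ap,-Y)$. It therefore has full rank along the ray $\{(0,sp_0):s>0\}$. We use two classical facts about a point of full rank [11]:

- its orbit under the forward and backward flows contains a neighborhood of it (Chow);
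- its forward reachable set has nonempty interior (Krener).

Since the ray is connected, it lies in a single open orbit $\mathcal O$. Choose a compact neighborhood $\mathcal U$ of $(0,p_0)$ in $\Sigma$ such that $\mathcal U\cap X\subset\mathcal O$ and the rank is full on $\mathcal U\cap X$.

For $\xi\in\mathcal U\cap X$, let $\mathcal R_\xi\subset\mathcal O$ be the nonempty interior, in $X$, of its reachable set. For $t\ge0$, the map $\varphi_t^w$ sends each finite-volume open set $\mathcal R_\xi\cap\{H_w<s\}$ into itself, and hence onto a dense subset. The closure of $\mathcal R_\xi$ is therefore invariant under the flows in both time directions, so it contains $\mathcal O$.

In particular, $\xi$ can be steered arbitrarily close to $(0,4p_0)$. Choose an input whose endpoint satisfies

$$\nu>3,\qquad(q,p/\nu)\in\operatorname{int}\mathcal U. \tag{14}$$

These conditions persist for $\lambda$-solutions from nearby points of $\Sigma$ when $\lambda$ is small. By compactness, finitely many inputs achieve (10) and (14) from a whole neighborhood $\mathcal N$ of $\mathcal U\cap X$ in $\Sigma$. They do so with a common constant $B$, which also bounds their durations, for all small $\lambda$.

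It remains to control the distance from $X$. Take $N$ from Lemma 1 with $\alpha=(\ln2)/B^2$. By compactness, there is $\eta>0$ such that

$$S:=\mathcal U\cap\{N(p)\le\eta\}\subset\mathcal N.$$

Along a $\lambda$-solution from $S$, we have $D^+N(p)\le\alpha BN(p)+O(\lambda)$. At the endpoint, $N(p)\le2\eta+O(\lambda)\le3\eta$ once $\lambda$ is small. Together with (14), this gives $(q,p/\nu)\in S$. Hence $S$ is a pump.

**To prove iii)**, first apply a constant $d_u\ne0$. By (3), $q$ is bounded, so the time average of $Ap$ tends to $-d_u$. Then

$$\|d_u\|\le b\limsup_{t\to\infty}\|p\|\le b\|d_u\|/g,$$

which gives $g\le b$.

Now let the inertia be nondegenerate, and denote by $Y^\circ(t)$ the value of $Y$ along a free motion. By compactness of $\Sigma\cap\{\Pi_1p=0\}$, there are $t_1,c_0,\eta>0$ such that

$$\int_0^{t_1}\|Y^\circ\|^2dt\ge c_0$$

for every free motion from the nonempty set $S:=\Sigma\cap\{\|\Pi_1p\|\le\eta\}$.

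Choose $w=\varepsilon Y^\circ(t)/\kappa$, so that $\|w\|\le\varepsilon$, and let $\lambda=c_1\varepsilon$ with $0<c_1\le1$. For small $\varepsilon$, every $\lambda$-solution is within $O(\varepsilon)$ of the free motion, uniformly in $c_1$ and in the starting point. Along (8),

$$\dot T=w^\top Y+\phi^\top Ap,\qquad \Pi_1\dot p=\Pi_1\phi.$$

It follows that

$$\nu(t_1)^2\ge1+\frac{2c_0}\kappa\varepsilon-O(\varepsilon^2)-O(c_1\varepsilon),\qquad\|\Pi_1p(t_1)\|\le\eta+O(c_1\varepsilon).$$

Let $c_2:=c_0/(2\kappa)$. For sufficiently small $c_1$ and $\varepsilon_0$, and all $0<\varepsilon\le\varepsilon_0$, we obtain

$$\nu(t_1)\ge1+c_2\varepsilon,\qquad\|\Pi_1p(t_1)\|\le\eta\,\nu(t_1). \tag{15}$$

Thus $S$ is a $(c_1\varepsilon,\varepsilon)$-pump, with $B$ independent of $\varepsilon$. Lemma 2b) gives $g^\star(\ell)\le\sqrt b\,\ell/c_1$ for $\ell<c_1\varepsilon_0$. The bound $g^\star\le b$ covers the remaining values of $\ell$. ∎

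Theorems 1 and 2 combine into the following classification.

**Corollary 1.** Every analytic periodic inertia belongs to exactly one row of this table.

| Inertia | $\ell=0$ | $\ell>0$ |
|---|---|---|
| Constant | $a/7\le g^\star\le b$ | $a/7\le g^\star\le b$ |
| Solvable, not constant | $g^\star=0$ | $a/7\le g^\star\le b$ |
| Not solvable | $g^\star=0$ | $g^\star>0$, and $g^\star\to0$ as $\ell\to0$ |

For nondegenerate inertia, $g^\star(\ell)$ lies between two positive constant multiples of $\min\{\ell,1\}$.

**Remark 2.** For nondegenerate inertia, (6) is therefore a tuning rule that no controller improves by more than a factor depending on $M$. In the second row, the margin survives as $\ell\to0$, but by Theorem 2i) the overshoot needed for a fixed margin tends to infinity. $\square$

For controllers that grow like the one in [1], we can also limit nonlinear ISS gains, with no restriction on the overshoot.

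**Theorem 3.** Let the inertia be nondegenerate and $d_m=0$. With $\Lambda:=1+\|q\|+\|p\|+\|z\|+\|d_u\|$, assume that

$$\|f\|\le L_0\Lambda,\qquad\|F\|\le L_0(1+\|q\|)^m\Lambda \tag{16}$$

for some $L_0>0$ and $m\ge0$. Then there are $K>0$, a disturbance, and a solution along which

$$\|d_u\|\le K\|p\|^{m/(m+1)},\qquad\|p\|\to\infty.$$

Moreover, the following hold.

i) If $m=0$, the closed loop is not ISS.

ii) If $m>0$, the solution escapes in finite time. Any ISS gain satisfies $\gamma(s)\ge cs^{1+1/m}$ for some $c>0$ and all large $s$.

*Proof.* Let $\sigma:=1/(m+1)$. Use the pumps (15) in successive stages, as in Lemma 2, with $\varepsilon_j:=K_0\nu_j^{-\sigma}$ in stage $j$. Start with $z=0$ and $\nu_0=R\geq1$. We show by induction that, at the start of stage $j$,

$$\nu_j\ge R,\qquad\nu_j^\sigma\ge j+1,\qquad\|z\|\le\nu_j. \tag{17}$$

Consider the part of stage $j$ during which $\|z\|\le2\nu_j$ and the scaled bounds (10) hold with $2B$. There,

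$$\|q\|\le\|q_0\|+(j+2)B=O(\nu_j^\sigma).$$

If $\varepsilon_j\le1$, then (16) gives

$$\|f\|\le L_1\nu_j,\qquad\|F\|\le L_1\nu_j^{1+m\sigma}=L_1\nu_j^{2-\sigma}\le4B^2L_1\nu_j^{-\sigma}\|p\|^2,$$

with $L_1$ independent of $j$, $K_0$, and $R$. Choose

$$K_0\ge\max\left\{\frac{4B^2L_1}{c_1},\ \frac{L_1t_1}{c_2},\ \frac2{\sigma c_2}\right\},$$

and then $R>L_1t_1$ so large that $K_0R^{-\sigma}\le\min\{\varepsilon_0,1,1/c_2\}$.

With these choices, $\|F\|\le c_1\varepsilon_j\|p\|^2$. The stage lasts $t_1/\nu_j$, so $z$ changes by at most $L_1t_1<\nu_j$. By continuity, the provisional bounds hold throughout the stage, and (15) applies. It gives

$$\nu_{j+1}\ge\nu_j+c_2K_0\ge\nu_j+L_1t_1,\qquad\nu_{j+1}^\sigma\ge\nu_j^\sigma\left(1+\tfrac12\sigma c_2\varepsilon_j\right)\ge\nu_j^\sigma+1.$$

This proves (17), so $\|p\|\to\infty$. Also, $\|d_u\|\le K_0\nu_j^{1-\sigma}\le K_0(B\|p\|)^{1-\sigma}$.

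Statement i) follows because $d_u$ is bounded when $m=0$.

To prove ii), note that the total time is at most $t_1\sum_j(j+1)^{-(m+1)}<\infty$. At the first time that $\|p\|$ reaches a large value $\rho$, an ISS estimate gives

$$\rho\le\beta(\|x(0)\|,0)+\gamma\big(K\rho^{m/(m+1)}\big).$$

This is the stated bound on $\gamma$. ∎

**Remark 3.** With $\Gamma:=(E+D)A$, the controller of [1] has $f=-K_iM_d^{-1}(p+K_pq)$ and

$$F=-DAp-(M_dA+\Gamma)K_pq-K_p(Ap+d_u)-K_dM_d^{-1}(p+K_pq)+z.$$

Let $D$ be bounded. Then $\ell_F=0$, and (16) holds with $m=1$. For non-constant inertia, no tuning has a gain margin in the sense of (3). For nondegenerate inertia, every tuning admits finite escape under $\|d_u\|\le K\sqrt{\|p\|}$ for some $K$, and any ISS gain is at least quadratic.

These cases lie outside the hypothesis of [1], which is

$$\tfrac12(\Gamma M_d+M_d\Gamma^\top)+K_d\succeq0.$$

Indeed, suppose it holds at every state, and test it on $\zeta=M_d^{-1}p$. By (4), $\zeta^\top Y(q,p)+O(\|p\|^2)\ge0$, so the cubic form $\zeta^\top Y$ vanishes. Hence $T(\cdot,p)$ is constant in the direction $\zeta$. When the entries of $\zeta$ are rationally independent, it is constant on $\mathbb T^n$. Such $p$ are dense, so $M$ is constant. Theorem 2i) shows that no other subquadratic controller can remove this restriction. $\square$

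**Remark 4.** The constructions above use large momenta and time-varying disturbances, both of which global ISS must cover. They do not rule out local margins, or estimates restricted to constant $d_u$, the disturbance model initially adopted in [1]. $\square$

## V. Examples

### A. Inertia depending on one angle

Let $M=M(q_n)$ be non-constant. This covers every two-joint revolute arm with variable inertia. Then

$$Y=\tfrac12\big(p^\top A'(q_n)p\big)e_n,\qquad \mathcal V_1=\mathbb Re_n.$$

If $A_{nn}$ is constant, then $\mathcal V_2=\{0\}$ and the inertia is solvable. An example is a pan-tilt unit with $M=\operatorname{diag}\{m_1+m_2\cos^2q_2,\ m_3\}$ and $m_1,m_2,m_3>0$.

Otherwise, the inertia is nondegenerate. A free motion with constant $p=p_ne_n\ne0$ would sweep all values of $q_n$ and force $A_{nn}'\equiv0$. Corollary 1 thus gives the order of $g^\star$ for all these systems.

### B. Planar arms

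Consider a planar arm with $n\ge2$ links whose inertia, in absolute link angles, is

$$M_{ij}=m_{ij}\cos(q_i-q_j),\qquad m_{ij}>0.$$

Arms made of uniform rods have this form. Passing between relative and absolute angles is a linear change that preserves Definition 3. Rotational symmetry gives $\mathcal V_1\subset\{\sum_ip_i=0\}$.

*No such arm is solvable.* Otherwise, the last nonzero $\mathcal V_j$ would contain some $p\ne0$ with $\sum_ip_i=0$ and $T(\cdot,p)$ constant. With $v=A(0)p$, the quadratic term of $T(\cdot,p)$ at $q=0$ is

$$\tfrac14\sum_{i,j}m_{ij}v_iv_j(q_i-q_j)^2.$$

It vanishes only if $v$ has a single nonzero entry. All entries of $p=M(0)v$ then have the same strict sign, a contradiction.

*For $n=2,3$, every such arm is nondegenerate.* Suppose a free motion has constant $p\ne0$ with $\sum_ip_i=0$. Let $v=\dot q$ and $\mathcal I:=\{i:v_i\not\equiv0\}$. We have

$$0=Y_i=v_i\sum_jm_{ij}v_j\sin(q_i-q_j),\qquad p_i=\sum_jm_{ij}v_j\cos(q_i-q_j).$$

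By analyticity, the first sum vanishes for $i\in\mathcal I$. The functions $\zeta_j:=e^{\mathrm iq_j}$ therefore satisfy

$$\sum_{j\in\mathcal I}m_{ij}\dot\zeta_j=\mathrm i\,p_i\zeta_i,\qquad i\in\mathcal I. \tag{18}$$

The matrix $(m_{ij})_{i,j\in\mathcal I}$ is positive definite, so each $\zeta_j$ is a finite sum of exponentials with real frequencies. Since $|\zeta_j|=1$, only one frequency occurs; otherwise the difference of the extreme frequencies would appear in $|\zeta_j|^2$. Thus each $v_j$ is constant.

If the $v_j$ with $j\in\mathcal I$ were not all equal, one value would occur exactly once, because $|\mathcal I|\le3$. Its exponential could not cancel in the other equations of (18). Hence they all equal some $\omega\ne0$.

For $i\notin\mathcal I$, the constant $p_i$ has zero time average and so vanishes. It follows that $2T=p^\top v=\omega\sum_ip_i=0$, a contradiction.

## VI. Conclusions and future work

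For analytic periodic inertia, a global exponential estimate with a linear gain from time-varying unmatched disturbances is compatible with a subquadratic net force only when the inertia is constant. Any positive amount of quadratic damping restores such an estimate. Solvability decides whether the best margin survives as that amount tends to zero. For nondegenerate inertia, the rule (6) is optimal up to a factor depending on the inertia.

We have not determined the optimal constant in that rule, or the rate at which $g^\star$ vanishes for inertias that are neither solvable nor nondegenerate. It also remains open whether the exponent $1+1/m$ in Theorem 3 is attained.
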